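\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ntr}{n_{\mathrm{tr}}}
\newcommand{\lamn}{\lambda_{\mathrm{n}}}
\newcommand{\muc}{\mu_{\mathrm{c}}}
\newcommand{\fv}{f_{\mathrm{v}}}
\newcommand{\gd}{g_{\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Uniqueness Proof for Rigid Bodies with Patch Contacts through Body-Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the uniqueness theorem of Dietz, Nurkanovi\'c, Albrecht and Diehl \cite{dietz} for a complementarity Lagrangian system (CLS) that describes two planar padded polytopes. The theorem says that, during persistent contact with a fixed active set, the motion and the equivalent contact point (ECP) are unique, although the signed distance function (SDF) need not be differentiable. We show that one or two points fixed in one body keep a constant distance from a point or line fixed in the other. The gradients of these distances are independent, and the contact force lies in their span. The CLS is thus a smooth holonomic system, and the ECP is a weighted mean computed from its multipliers. One argument covers point and patch contacts, and neither the SDF nor its primal and dual solutions are differentiated.
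\end{abstract}

\section{INTRODUCTION}
Contact between rigid bodies in locomotion and manipulation is often described by complementarity Lagrangian systems (CLS) \cite{brogliato}. Event-based integrators for such systems rely on the motion between two events being uniquely determined. For finitely many smooth constraints with independent gradients this is classical: one differentiates the active constraints twice and solves for their multipliers, cf.\ \cite{lotstedt} and \cite[Section 3.1]{tf}. Uniqueness across arbitrary sequences of events is a different question, which requires further assumptions such as analytic data \cite{ballard}.

When two bodies touch along a patch, the geometry alone does not say where the force acts. One remedy is to place a force at each vertex of the patch \cite{baraff,caron}. Another is to treat the point of application as an unknown, called the equivalent contact point (ECP). Xie and Chakraborty \cite{xie} proved that, in their time-stepping scheme, the discrete state determines the ECP and the contact wrench.

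Dietz et al.\ \cite{dietz} formulated a continuous time ECP model for padded polytopes, using a signed distance function (SDF) defined by scaling the bodies \cite{ong,tracy}. Their main theorem \cite[Proposition 2]{dietz} asserts uniqueness while the contact force is positive, there is no impact and the active set of the SDF is constant. Its proof builds on an analysis of the distance problem in three cases. Point contacts are then treated by the implicit function theorem and a reference to \cite{tf}. For patch contacts, a velocity condition containing the moving ECP is differentiated, the ECP is eliminated by hand, and an inequality is verified to show that the remaining equation can be solved for the force.

\subsection{Contribution}
We prove this theorem by rewriting the model as a smooth holonomic system (Section \ref{sec:main}). No result of \cite{dietz} is used. In particular, the proof needs no prior uniqueness or sensitivity analysis of the distance problem and no regularity of the ECP in time. The separate patch calculation and its inequality are replaced by the linear independence of at most two vectors.

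The ingredients are known. Point-line constraints for polygons are used in \cite{lozano}, and the splitting of a patch force into point forces appears in \cite{baraff,caron} and, for a single impact, in \cite[Section II-C]{dietz}. The elimination of multipliers is the classical one mentioned above. What shortens the proof is the choice of points. Vertices of the patch can move relative to a body and can pass from one body to the other during sliding. For uniqueness, however, the signs of the point forces are irrelevant. Hence, any two body-fixed points on the line through an active edge will do, whether or not they lie over the patch.

Two examples illustrate the resulting ECP formula and the role of nondegeneracy (Section \ref{sec:ex}).

\subsection{Notation}
We keep the symbols of \cite{dietz} where possible. The planar rotation by $\xi$ is $R(\xi)$, and $J=R(\pi/2)$. For $a,b\in\R^2$ we set $a\times b=(Ja)^\top b$. The vector of ones is $\bm 1$, norms are Euclidean, and $a_{\mathcal I}$ is the subvector of $a$ indexed by $\mathcal I$. We write $0\le a\perp b\ge0$ if $a$ and $b$ are nonnegative and orthogonal.

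\section{PATCH CONTACTS AS HOLONOMIC CONSTRAINTS}\label{sec:main}
Sections \ref{sec:sdf} and \ref{sec:cls} recall the SDF and the CLS of \cite{dietz}. Section \ref{sec:hol} attaches smooth constraints to an active set, and Section \ref{sec:unique} states the uniqueness theorem.

\subsection{Signed Distance Function at Contact}\label{sec:sdf}
Body $i\in\{1,2\}$ has position $c_i\in\R^2$ and orientation $\xi_i\in\R$. We write $q=(c_1,\xi_1,c_2,\xi_2)$ and $R_i=R(\xi_i)$. In its own frame, the body consists of all points within distance $r>0$ of its \emph{core}, the polytope $\{x\mid A_ix\le b_i-\bm 1r\}$. The rows of $A_i$ are unit vectors, and $b_i-\bm 1r>0$. The SDF is the optimal value of the convex problem
\begin{subequations}\label{sdf}
\begin{align}
\min_{z}\quad&\alpha-1\\
\text{s.t.}\quad&A_iR_i^\top(y_i-c_i)\le\alpha b_i-\bm 1r,&&i=1,2,\label{sdf:p}\\
&\|p-y_i\|^2\le r^2,&&i=1,2,\label{sdf:c}
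\end{align}
\end{subequations}
in the variables $z=(p,\alpha,y_1,y_2)$. The bodies touch when the optimal $\alpha$ equals one, and $p$ then serves as the ECP.

We abbreviate the constraints by $\gd(z,q)\le0$. Let $\mu$ collect the multipliers $\mu_{i,\mathrm p}$ of \eqref{sdf:p} and $\mu_{i,\mathrm c}$ of \eqref{sdf:c}. The Karush-Kuhn-Tucker (KKT) conditions are
\begin{subequations}\label{kkt}
\begin{align}
&0\le\mu\perp-\gd(z,q)\ge0,\label{kkt:a}\\
&b_1^\top\mu_{1,\mathrm p}+b_2^\top\mu_{2,\mathrm p}=1,\label{kkt:b}\\
&-R_1A_1^\top\mu_{1,\mathrm p}=2\mu_{1,\mathrm c}(y_1-p)\nonumber\\
&\qquad=2\mu_{2,\mathrm c}(p-y_2)=R_2A_2^\top\mu_{2,\mathrm p}.\label{kkt:c}
\end{align}
\end{subequations}
The common value in \eqref{kkt:c} is denoted by $\ntr$.

\begin{proposition}\label{prop:kkt}
Let $(z,\mu)$ satisfy \eqref{kkt} with $\alpha=1$, and put $d=y_1-y_2$. Then $\mu_{1,\mathrm c}=\mu_{2,\mathrm c}=:\muc>0$ and
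\begin{equation*}
\|d\|=2r,\qquad p=y_1-d/2,\qquad \ntr=\muc d.
\end{equation*}
\end{proposition}
Geometrically, the padding discs around $y_1$ and $y_2$ touch at $p$, and $\ntr$ points along the line of their centers. Appendix \ref{app:kkt} contains the proof.

\subsection{Equations of Motion}\label{sec:cls}
If a force $e$ acts on body 1 at the point $y$, and its reaction acts on body 2, the generalized force is
\begin{equation*}
W(y,e)=\big(e,\ (y-c_1)\times e,\ -e,\ -(y-c_2)\times e\big)\in\R^6,
\end{equation*}
where the dependence on $q$ is suppressed. This expression is linear in $e$, affine in $y$, and unchanged when $y$ moves along $e$. The contact normal of the model is $n=W(p,\ntr)$. It equals $\nabla_q\gd(z,q)\mu$, since the latter has the same form with lever arms $y_i-c_i$, and $(y_i-p)\times\ntr=0$ by \eqref{kkt:c}.

Between impacts, the CLS consists of \eqref{kkt} and
\begin{subequations}\label{cls}
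\begin{align}
&\dot q=\nu,\qquad M\dot\nu=\fv(q,\nu,u)+n\lamn,\label{cls:a}\\
&0\le\alpha-1\perp\lamn\ge0.\label{cls:b}
\end{align}
\end{subequations}
Here $\nu=(v_1,\omega_1,v_2,\omega_2)$, the matrix $M$ is symmetric positive definite, and the control $u(\cdot)$ is given. We make the usual assumption that $\fv(q,\nu,u(t))$ is measurable in $t$ and, on compact sets, bounded and Lipschitz in $(q,\nu)$ uniformly in $t$. This holds if $\fv$ is continuously differentiable and $u$ is bounded and measurable.

Fix a set $\mathcal A$ of constraint indices with complement $\mathcal I$. As in \cite[Equation (11)]{dietz}, having active set $\mathcal A$ means
\begin{equation}\label{active}
\gd(z,q)_{\mathcal A}=0,\qquad\mu_{\mathcal I}=0.
\end{equation}
Strict complementarity is not required.

Let $\mathcal T$ be the interval $(t_1,t_2)$, with or without its endpoints. A \emph{contact solution with active set $\mathcal A$} is a function $(q,\nu,z,\mu,\lamn)$ on $\mathcal T$ with two properties. First, there is no impact: the state $(q,\nu)$ is continuous on $\mathcal T$ and locally absolutely continuous on $(t_1,t_2)$. Second, \eqref{kkt}--\eqref{active} and $\lamn>0$ hold for almost every $t$. At these times, $\alpha=1$ by \eqref{cls:b}.

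\subsection{Constraints at Body-Fixed Points}\label{sec:hol}
Let $\bar A_i$, $\bar b_i$ consist of the rows of $A_i$, $b_i$ selected by $\mathcal A$. They define an affine subspace that moves with body $i$,
\begin{equation*}
S_i=\{x\mid\bar A_ix=\bar b_i-\bm 1r\},\qquad L_i(q)=c_i+R_iS_i.
\end{equation*}
Suppose that \eqref{kkt} and \eqref{active} hold with $\alpha=1$. Then
\begin{equation}\label{orth}
y_i\in L_i(q),\qquad d\text{ is normal to }L_i(q),\qquad i=1,2.
\end{equation}
The first claim follows from \eqref{active}. The second holds because $\muc d=\ntr$ lies in the range of $R_i\bar A_i^\top$ by \eqref{kkt:c} and \eqref{active}. Since $d\ne0$, each $S_i$ is a point or a line whenever $\mathcal A$ admits a contact solution.

The model is symmetric in the two bodies, so we number them such that $\dim S_1\le\dim S_2$. Put $m=1+\dim S_1\le2$ and fix any $m$ distinct points $x_k\in S_1$. For $k=1,\dots,m$, define
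\begin{align*}
X_k(q)&=c_1+R_1x_k,\\
d_k(q)&=X_k(q)-\operatorname{proj}_{L_2(q)}X_k(q),\\
\varphi_k(q)&=\tfrac12\|d_k(q)\|^2,
\end{align*}
where $\operatorname{proj}$ is the orthogonal projection. These functions are smooth on $\R^6$, because in the frame of body 2 the projection is a fixed affine map. Let $G(q)\in\R^{6\times m}$ have the columns $\nabla\varphi_k(q)$, and consider the closed set
\begin{equation*}
\mathcal Q=\{q\mid d_1(q)=d_m(q),\ \|d_1(q)\|=2r\}.
\end{equation*}

\begin{proposition}\label{prop:hol}
If \eqref{kkt} and \eqref{active} hold with $\alpha=1$, then $d_k(q)=d$ for all $k$, so that $q\in\mathcal Q$, and there is $\theta\in\R^m$ with
\begin{equation}\label{split}
\bm 1^\top\theta=1,\qquad y_1=\sum_k\theta_kX_k(q),\qquad n=\muc G(q)\theta.
\end{equation}
Moreover, $G$ has full column rank at every point of $\mathcal Q$.
\end{proposition}
The reason is that $L_1$ is a point or a line parallel to $L_2$, so all its points have the same offset $d$ from $L_2$. The gradient of $\varphi_k$ is the force $d$ applied at $X_k$, and a force at $y_1$ splits among the $X_k$ by the law of the lever. The details are in Appendix \ref{app:hol}.

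\subsection{Uniqueness of Motion and ECP}\label{sec:unique}
We can now state the main result, which is \cite[Proposition 2]{dietz} with its hypotheses written out.

\begin{proposition}\label{prop:main}
Consider two contact solutions on $\mathcal T$ with active set $\mathcal A$ whose states agree at some $t_0\in\mathcal T$. Then their states agree on $\mathcal T$. At every time at which both satisfy the equations, they have the same $z$, hence the same ECP, and the same contact force $n\lamn$. If each $\bar A_i$ has independent rows, they also have the same $\mu$ and $\lamn$ at these times.
\end{proposition}
The row condition is the nondegeneracy used in \cite[Appendix A]{dietz}. We need it only for $\mu$ and $\lamn$, where it cannot be dropped, cf.\ Section \ref{ex:deg}.

The proof, given in Appendix \ref{app:main}, is the classical one for the holonomic system
\begin{equation}\label{holsys}
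M\ddot q=\fv+G(q)\gamma,\qquad\varphi_k(q)=2r^2,\quad k=1,\dots,m,
\end{equation}
which every contact solution satisfies by Proposition \ref{prop:hol}. The ECP does not occur in \eqref{holsys}. It is recovered afterwards as
\begin{equation}\label{ecp}
p=\frac{\sum_k\gamma_kX_k(q)}{\sum_k\gamma_k}-\frac{d_1(q)}2.
\end{equation}

The next two remarks are not needed for the proof.

\begin{remark}
As in \cite{dietz}, the theorem concerns an interval on which the CLS does evolve in contact, so existence is part of the hypothesis. The reduction also constructs the solution. For initial data with $q\in\mathcal Q$ and $G^\top\nu=0$, the differential equation \eqref{ode} below has a local solution. It satisfies $\ddot\varphi_k=0$, hence $\|d_k\|=2r$ and $d_1=\pm d_m$, and it stays in $\mathcal Q$ by continuity. The formulas in Appendix \ref{app:main} then yield a contact solution for as long as $\bm 1^\top\gamma>0$ and the inequalities of the CLS hold.
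\end{remark}

\begin{remark}
The appendix of \cite{dietz} takes $\mathcal A$ to be the support of $\mu$. If the tight rows at every point of each core are independent, this support is determined by the contact configuration. Indeed, by convexity every optimal $\mu$ satisfies \eqref{kkt} with one and the same optimal $z$. Then \eqref{kkt:c} fixes $\mu/\muc$, and \eqref{kkt:b} fixes $\muc$. Thus, two solutions with constant supports that meet inside $(t_1,t_2)$ have the same active set automatically.
\end{remark}

\section{EXAMPLES}\label{sec:ex}
In both examples, the cores are the square $[-1,1]^2$, and the bodies start at rest with $\xi_1=\xi_2=0$.

\subsection{Two Squares Pressed Edge to Edge}
Let $c_1=-c_2=(0,1+r)$ and $\fv=-(0,F,\tau,0,-F,-\tau)$ with $|\tau|<F$. Every $p\in[-1,1]\times\{0\}$ is optimal in \eqref{sdf}. We have $d=(0,2r)$ and choose $X_1=(-1,r)$, $X_2=(1,r)$. Then \eqref{holsys} is solved by the state of rest with $\gamma=(F-\tau,F+\tau)/(4r)$, and \eqref{ecp} selects the center of pressure $p=(\tau/F,0)$.

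\subsection{A Degenerate Corner}\label{ex:deg}
Put $a=(1,1)/\sqrt2$ and add to $A_1$ the row $-a^\top$, with entry $\sqrt2+r$ in $b_1$. The core is unchanged, but three rows are now tight at its corner $(-1,-1)$. Let $c_1=-c_2=(\sqrt2+r)a$, so that the bodies touch at $p=0$, and press them together with $\fv=(-a,0,a,0)$. They remain at rest with $\lamn\ntr=a$.

The vector $\lamn\mu_{1,\mathrm p}$ can put weight $1$ on the new row, or weight $1/\sqrt2$ on each of the other two tight rows. By \eqref{kkt:b}, these choices contribute $\sqrt2+r$ and $\sqrt2(1+r)$ to $\lamn$, respectively. Their strict convex combinations give solutions with the same active set, motion, ECP and contact force, but with different $\mu$ and $\lamn$.

\section{CONCLUSION AND OUTLOOK}
For a fixed active set, the patch contact model of \cite{dietz} is a holonomic system with one or two independent constraints. Uniqueness of the motion and a formula for the ECP follow from this directly. The reduction uses that two lines in the plane with a common normal are parallel. In space, two edges can pass from a crossing to a parallel position while the same faces stay active, so an extension would have to control this change of rank.

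\section{APPENDIX}
\subsection{Proof of Proposition \ref{prop:kkt}}\label{app:kkt}
By \eqref{kkt:b}, we have $\mu_{i,\mathrm p}\ne0$ for some $i$. For this $i$, complementarity and $\alpha=1$ give
\begin{equation*}
(R_iA_i^\top\mu_{i,\mathrm p})^\top(y_i-c_i)=\mu_{i,\mathrm p}^\top(b_i-\bm 1r)>0.
\end{equation*}
Hence $\ntr\ne0$. By \eqref{kkt:c}, both $\mu_{1,\mathrm c}$ and $\mu_{2,\mathrm c}$ are positive, so $\|y_1-p\|=\|p-y_2\|=r$. Taking norms in \eqref{kkt:c} shows $\mu_{1,\mathrm c}=\mu_{2,\mathrm c}$. Therefore $y_1-p=p-y_2=d/2$, and all claims follow. \qed

\subsection{Proof of Proposition \ref{prop:hol}}\label{app:hol}
In the frame of body 2, the point $X_k$ has coordinates $\zeta=R_2^\top(X_k-c_2)$. Along any motion,
\begin{equation*}
R_2\dot\zeta=v_1+\omega_1J(X_k-c_1)-v_2-\omega_2J(X_k-c_2).
\end{equation*}
The gradient of $\varphi_k=\frac12\operatorname{dist}(\zeta,S_2)^2$ with respect to $\zeta$ is $R_2^\top d_k$. Thus $\dot\varphi_k=d_k^\top R_2\dot\zeta=W(X_k,d_k)^\top\nu$, i.e.,
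\begin{equation}\label{grad}
\nabla\varphi_k=W(X_k,d_k).
\end{equation}

Now let \eqref{kkt} and \eqref{active} hold with $\alpha=1$. The vector $X_k-y_1$ is parallel to $L_2$: it vanishes if $m=1$, and otherwise $L_1$ and $L_2$ are lines with the common normal $d\neq0$ by \eqref{orth}. Hence
\begin{equation*}
X_k-d=y_2+(X_k-y_1)\in L_2.
\end{equation*}
As $d$ is normal to $L_2$, this gives $d_k=d$, and so $q\in\mathcal Q$. The points $X_k$ affinely span $L_1$, so $y_1=\sum_k\theta_kX_k$ with $\bm 1^\top\theta=1$. Proposition \ref{prop:kkt}, the properties of $W$ and \eqref{grad} yield
\begin{equation*}
n=\muc W(y_1,d)=\muc\sum_k\theta_kW(X_k,d)=\muc G\theta.
\end{equation*}

Finally, let $q\in\mathcal Q$ and $G(q)\beta=0$. The first block of \eqref{grad} gives $\bm 1^\top\beta=0$, which settles $m=1$. If $m=2$, the second block then gives $\beta_1(X_1-X_2)\times d_1=0$. Both $X_1-d_1$ and $X_2-d_1$ lie in $L_2$, so $X_1-X_2$ is orthogonal to $d_1$. Neither of these two vectors is zero, and therefore $\beta=0$. \qed

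\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}
Take a contact solution and set $\gamma=\lamn\muc\theta$. By Proposition \ref{prop:hol}, we have $n\lamn=G\gamma$ and $q\in\mathcal Q$ almost everywhere. As $\mathcal Q$ is closed, $q\in\mathcal Q$ and $\varphi_k(q)=2r^2$ on all of $\mathcal T$. Differentiating twice gives
\begin{equation*}
G^\top\dot\nu+\kappa=0,\qquad\kappa_k=\nu^\top\nabla^2\varphi_k(q)\,\nu.
\end{equation*}
Since $G$ has full column rank, inserting \eqref{cls:a} yields
\begin{equation}\label{gamma}
\gamma=-(G^\top M^{-1}G)^{-1}(G^\top M^{-1}\fv+\kappa)=:\Gamma(q,\nu,u).
\end{equation}
The state therefore solves
\begin{equation}\label{ode}
\dot q=\nu,\qquad M\dot\nu=\fv(q,\nu,u)+G(q)\Gamma(q,\nu,u).
\end{equation}
The inverse in \eqref{gamma} is smooth near $\mathcal Q$. Hence, the right-hand side of \eqref{ode} is Lipschitz in the state on compact subsets of $\mathcal T\times\mathcal Q\times\R^6$. By Gr\"onwall's inequality, two states that agree at $t_0$ agree on every compact subinterval of $\mathcal T$ containing $t_0$, and thus on $\mathcal T$.

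It remains to recover the algebraic variables. The state and the control determine $d=d_1(q)$ and, by \eqref{gamma}, the vector $\gamma$. This fixes the force $n\lamn=G\gamma$, the number $\sigma=\bm 1^\top\gamma=\lamn\muc>0$ and $\theta=\gamma/\sigma$. Now \eqref{split} gives $y_1$, and $y_2=y_1-d$, $p=y_1-d/2$, $\alpha=1$ give the rest of $z$. This also proves \eqref{ecp}.

Lastly, let $\eta_i$ be the active part of $\lamn\mu_{i,\mathrm p}$. Multiplying \eqref{kkt:c} and \eqref{kkt:b} by $\lamn$ gives
\begin{equation*}
R_i\bar A_i^\top\eta_i=(-1)^i\sigma d,\qquad\lamn=\bar b_1^\top\eta_1+\bar b_2^\top\eta_2.
\end{equation*}
If each $\bar A_i$ has independent rows, these equations determine $\eta_1$, $\eta_2$ and $\lamn$, and with them $\mu_{1,\mathrm p}$, $\mu_{2,\mathrm p}$ and $\muc=\sigma/\lamn$. \qed

\end{document}
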